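\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\aud}{\textsc{Auditor}}
\newcommand{\alg}{\textsc{Audited-UCB}}

\begin{document}

\title{Minimax Regret in Episodic Markov Decision Processes\\ under Standard Differential Privacy}
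\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider tabular Markov decision processes (MDPs) under the standard definition of differential privacy (DP), where an observer sees every action, including those offered to the user being protected. This definition has been set aside in favor of joint DP because it forces linear regret. We show that the linear term is exactly the cost of acting privately in a known MDP, and we determine the minimax size of what remains. With $S$ states, $A$ actions, horizon $H$ and $K$ episodes, put
\[
\Phi=\min\bigl\{(SAH)^{1/3}K^{2/3},\ S^{3/4}\sqrt{AHK}\bigr\}.
\]
Under $(\eps,\delta)$-DP, the minimax regret against the best $\eps$-private policy lies between $\Omega(H\Phi)$ and $\widetilde O(H^{5/2}\Phi)$. This holds for $\eps\le1$ and $0<\delta\le K^{-3}$, once $\eps K$ exceeds $\Phi$ by a logarithmic factor and $S,H$ are at least logarithmic in the other dimensions. The bounds match in $S$, $A$ and $K$ and do not depend on $\eps$. For large $K$, the lower bound exceeds the non-private minimax regret by a factor of order $S^{1/4}$. Thus privacy enters the leading term even when the agent is trusted.
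\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is often used to serve people one at a time. An episode is a course of treatment or a session with a recommender, and its states and costs are personal data. The agent reacts to these data while it serves a user, and it learns from them in order to serve later users. Either use can disclose them.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Privacy}&\textbf{Result}&\textbf{Benchmark}&\textbf{Regret}\\ \hline
$\eps$-JDP&\citet{cz}&$V^*$&$\widetilde O(\sqrt{SAH^4K}+S^2AH^3/\eps)$\\
$\eps$-JDP&\citet{qw}&$V^*$&$\widetilde O(\sqrt{SAH^3K}+S^2AH^3/\eps)$\\
DP&\citet{ss}&$V^*$&$\Omega(K)$\\ \hline
$(\eps,\delta)$-DP&Corollary~\ref{cor:upper}&$V^\eps$&$\widetilde O(H^{5/2}\Phi)$\\
$\eps$-DP&Corollary~\ref{cor:upper}&$V^\eps$&$\widetilde O(H^3S^{5/6}\sqrt{AK}+S^{5/3}AH^4/\eps)$\\
$\eps$- or $(\eps,\delta)$-DP&Theorem~\ref{thm:lower}&$V^\eps$&$\Omega(H\Phi)$\\ \hline
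\end{tabular}
\caption{\footnotesize Regret of a trusted agent. $V^*$ is the optimal cost and $V^\eps$ is the cost of the best $\eps$-private policy. The bounds involving $\Phi$ hold under the conditions of Corollary~\ref{cor:main}. $\widetilde O$ hides powers of $\log(SAHK/\delta)$, with $\delta$ omitted for pure privacy.}
\label{tab}
\end{table}

\emph{Differential privacy} (DP) limits what an observer of the agent's actions can infer about any one user \citep{dr}. \citet{ss} showed that it forces linear regret already in contextual bandits, since a good action gives away the state for which it was chosen. Work on private RL has therefore adopted two other notions. \emph{Joint} DP (JDP) removes a user's own actions from the observer's view \citep{vietri}. Under \emph{local} DP, the user executes the policy herself and sends a noisy report \citep{garcelon}.

\citet{cz} treat both notions in one framework and find that a trusted agent pays only a lower-order term for privacy. They state the standard definition before relaxing it, and they point out what the relaxation gives up: a user is protected only while her actions stay secret. Prescriptions, prices and displayed advertisements are often seen by someone else, and JDP does not cover that observer.

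A linear lower bound does not tell us how to act in this situation. It leaves two questions. How much of the linear regret is caused by learning, and how much would be paid by an agent that knew the MDP? Once the unavoidable part is subtracted, is privacy still a lower-order cost? Both turn on a feature that JDP lacks: acting for a user and learning from her draw on the same privacy budget.

\textbf{Contributions.} Our answers are summarized in Table~\ref{tab}.
\begin{itemize}
\item On every MDP, the best long-run cost per episode under DP is the value $V^\eps$ of a linear program. Knowing the MDP does not allow an agent to do better, and our algorithm \alg{} attains this value without knowing it. Learning contributes nothing to the linear term.
\item Under $(\eps,\delta)$-DP, the regret of \alg{} against $V^\eps$ is $\widetilde O(H^{5/2}\Phi)$. The privacy constraint couples different states, so value iteration does not apply. We replace it with a martingale certificate of optimality, which the algorithm checks privately against its data. The same analysis gives a $\sqrt K$ bound under pure DP.
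\item Every DP agent has regret $\Omega(H\Phi)$ on some MDP. For $K\ge S^{5/2}AH$ this is $\Omega(S^{1/4}\sqrt{SAH^3K})$. The conclusion that a trusted agent pays only a lower-order price is therefore specific to JDP.
\end{itemize}

\textbf{Related work.} Under JDP, \citet{qw} reach the non-private minimax rate $\sqrt{SAH^3K}$ \citep{azar,domingues} in the leading term. Recent work extends JDP to general function classes \citep{hz} and improves the locally private bounds \citep{richard}. Visible actions are understood in bandits without contexts, where the rate is $\sqrt{AK}+A/\eps$ up to logarithms \citep{sajed,luu}. There the action precedes the user's data, so acting uses no budget. For a known distribution and a single decision, the best private rule solves the linear program of \citet{kov}. \citet{cundy} learn policies that hide states in the sense of mutual information, and \citet{yz} privatize states before passing them to an RL algorithm. We know of no earlier regret bound against $V^\eps$ for MDPs under standard DP.

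Several of our tools are borrowed. The certificate is a constrained version of martingale duality for stochastic control \citep{rogers,bss}. Our data check follows the iterative query-release mechanisms of \citet{hr} and \citet{gru}. Bounding sampling error through privacy is an idea of \citet{dfh}. The lower bound combines Hadamard queries \citep{dy} with a score argument from the fingerprinting literature \citep{buv,cwz}. Separating the learner from an abstract privacy mechanism follows \citet{cz}.

\section{Problem formulation}\label{sec:model}

\subsection{Episodic MDPs and policies}

An MDP has state set $\cS$, action set $\cA$, horizon $H$ and a fixed initial state. There are $K$ episodes and $T=KH$ steps. A \emph{row} is a triple $z=(h,s,a)$. Taking action $a$ in state $s$ at step $h$ produces an \emph{outcome} in $\cO=\{0,1\}\times\cS$, consisting of a cost and a next state. The outcome is drawn from an unknown distribution $\theta_z$.\footnote{Costs in $[0,1]$ can be rounded at random to $\{0,1\}$, which preserves expectations and privacy. The proof of Lemma~\ref{lem:bench} also applies to agents that see the unrounded costs.}

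A history is $\tau_h=(a_1,o_1,\dots,a_h,o_h)$, and $\tau=\tau_H$ is a trajectory. It has rows $z_1,\dots,z_H$, action sequence $\ba$ and total cost $c(\tau)\in[0,H]$. Policies may be randomized and may depend on the history. Write
\[
\pi(\tau)=\prod_h\pi_h(a_h\mid\tau_{h-1}),\qquad P_\theta(\tau)=\prod_h\theta_{z_h}(o_h),\qquad
\E^\pi_\theta F=\sum_\tau\pi(\tau)P_\theta(\tau)F(\tau).
\]
A nonnegative vector $(\pi(\tau))_\tau$ comes from a policy exactly when it satisfies two sets of linear equations: its sum over all actions is one, and its sum over $a_{h+1},\dots,a_H$ does not depend on $o_h,\dots,o_H$. We identify $\ba\in\cA^H$ with the policy that always plays it. Put $V^\pi=\E^\pi_\theta c$ and $V^*=\min_\pi V^\pi$.

\subsection{Privacy and regret with visible actions}

Each episode serves one \emph{user}, who assigns an outcome to every action sequence of length at most $H$. The agent sees these outcomes only along the actions it takes. Regret is measured with independent users who respond according to $\theta$. Privacy must hold for arbitrary users. Two laws $P,P'$ are \emph{$(\eps,\delta)$-close} if $P(G)\le e^\eps P'(G)+\delta$ and $P'(G)\le e^\eps P(G)+\delta$ for all events $G$.

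\begin{definition}[Standard DP]\label{def:dp}
An agent is $(\eps,\delta)$-DP if the laws of its $KH$ actions are $(\eps,\delta)$-close for any two user sequences that differ in one user. It is $\eps$-DP if this holds with $\delta=0$.
\end{definition}

This is Definition 2.1 of \citet{cz}. Throughout, $0<\eps\le1$ and $\kappa=e^\eps$. For $K=1$ and $\delta=0$ the definition reads as follows.

\begin{definition}[Private policy]
A policy is \emph{$\eps$-private} if there is a \emph{floor} $q:\cA^H\to[0,\infty)$ with
\[
q(\ba)\le\pi(\tau)\le e^\eps q(\ba)\qquad\text{for every trajectory }\tau\text{ with actions }\ba.
\]
These policies form a polytope $\Pi_\eps$. We put $V^\eps=\min_{\pi\in\Pi_\eps}V^\pi$.
\end{definition}

Summing over actions gives $1/\kappa\le\|q\|_1\le1$. With $\tau^k$ the trajectory of episode $k$, define
\[
\cR_\eps=\E\sum\nolimits_{k=1}^K\bigl(c(\tau^k)-V^\eps\bigr).
\]
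The usual expected regret is $K(V^\eps-V^*)+\cR_\eps$. Its first term does not depend on the agent, so minimizing $\cR_\eps$ is the same as minimizing the usual regret. The next lemma shows that the first term is the right one to subtract.

\begin{lemma}[Cost of acting privately]\label{lem:bench}
On every MDP, every $(\eps,\delta)$-DP agent has $\cR_\eps\ge-2T\sqrt\delta$, even if it knows $\theta$. An agent that knows $\theta$ can be $\eps$-DP and have $\cR_\eps=0$.
\end{lemma}

\section{Optimism over private policies}\label{sec:alg}

This section presents \alg{} and bounds its regret for any mechanism that satisfies one assumption. Complete proofs are in the appendix.

An optimal private policy may use a user's whole budget, and then later actions cannot depend on her data. We first measure the cost of holding some budget back.

\begin{lemma}[Reserving budget]\label{lem:reserve}
Let $\pi\in\Pi_\eps$ have floor $q$, let $0<\gamma\le\eps/4$, and put $\rho=\gamma/(1-1/\kappa)$. The policy $\pi^{(\gamma)}=(1-\rho)\pi+\rho q/\|q\|_1$ is $(\eps-\gamma)$-private. Moreover, $\pi^{(\gamma)}\ge\pi/2$ and $V^{\pi^{(\gamma)}}\le V^\pi+\gamma H$.
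\end{lemma}

Next we need a replacement for the Bellman equations. A \emph{$\theta$-martingale} is a family of functions $\lambda_h(\tau_h)$, $0\le h\le H$, defined on all histories, such that
\[
\ip{\theta_{z_h}}{\lambda_h(\tau_{h-1},a_h,\cdot)}=\lambda_{h-1}(\tau_{h-1})\qquad\text{for all }\tau_{h-1},a_h.
\]
Let $\phi(x)=\min\{x,\kappa x\}$. If $\pi\in\Pi_\eps$ has floor $q$, then $\pi(\tau)x\ge q(\ba)\phi(x)$ for all real $x$. Hence, for every model $\theta$ and all functions $F,\lambda_H$,
\begin{equation}\label{eq:weak}
\E^\pi_\theta F\ \ge\ \E^\pi_\theta\lambda_H+\sum\nolimits_\ba q(\ba)\,\E^\ba_\theta\phi(F-\lambda_H).
\end{equation}

\begin{lemma}[Bounded certificates]\label{lem:dual}
Let $\theta$ be any model, and let $F$ map trajectories to an interval $[l,l']$. There is a $\theta$-martingale $\lambda$ with values in $[l,l']$ such that
\[
\lambda_0=\min_{\pi\in\Pi_\eps}\E^\pi_\theta F,\qquad
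\E^\ba_\theta\phi(F-\lambda_H)\ge0\quad\text{for every }\ba\in\cA^H.
\]
\end{lemma}

We call $\lambda$ a \emph{certificate} for $(\theta,F)$. By \eqref{eq:weak}, it bounds the cost of all private policies from below.

The learner accesses past trajectories only through an \aud. For each row $z$, the \aud{} publishes a set $I_z$ of past episodes, a nominal size $m_z\ge1$, a distribution $\hat\theta_z$ on $\cO$ and a width $\beta_z\in(0,1]$. Let $n_z$ be the number of visits to $z$ during $I_z$, and let $N_z\in\mathbb N^\cO$ count their outcomes. These two quantities stay secret.

A \emph{test} is a pair $(z,v)$ with $\beta_z<1$ and $v\in[0,1]^\cO$. Given a list of at most $(2SA)^{4H}$ tests, the \aud{} either publicly accepts it or revises an estimate. It makes finitely many revisions.

\begin{assumption}[Properties of the \aud]\label{ass}
(i) Condition on everything before episode $k$, and fix the later users. For any two values of $\tau^k$, the joint laws of all later publications and actions are $(\gamma,\delta)$-close. (ii) With probability at least $1-T^{-2}$, every test in every accepted list satisfies
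\[
|\ip{N_z-n_z\hat\theta_z}{v}|+|n_z-m_z|\le\beta_zm_z.
\]
\end{assumption}

\textbf{\alg{} algorithm.} Call step $h$ of a trajectory \emph{live} if $\sum_{i\le h}\beta_{z_i}\le1/10$. This depends only on $(\tau_{h-1},a_h)$. Let $B(\tau)$ be the sum of the widths over the live steps, and define the optimistic cost
\begin{equation}\label{eq:chat}
\hat c(\tau)=\begin{cases}c(\tau)-10HB(\tau)&\text{if all steps are live},\\-H&\text{otherwise}.\end{cases}
\end{equation}
It takes values in $[-H,H]$. We \emph{freeze} a certificate for $(\hat\theta,\hat c)$ by keeping it constant after the last live step. The result is still a martingale. It is still a certificate by Jensen's inequality, because $\phi$ is concave and $\hat c$ is constant once a step is not live.

For a policy $\pi$ and a function $F$ with values in $[l,l']$, define $F_h(\tau_h)=\E^\pi_{\hat\theta}[F\mid\tau_h]$ on all histories by backward recursion. The \emph{tests of $(\pi,F)$} are
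\[
\Bigl(z_h,\ \frac{F_h(\tau_{h-1},a_h,\cdot)-l}{l'-l}\Bigr)\qquad\text{for all }(\tau_{h-1},a_h)\text{ at which step }h\text{ is live}.
\]
We use the interval $[-H,H]$ for $\hat c$ and $\lambda_H$, and $[-6H,2H]$ for $\phi(\hat c-\lambda_H)$. Algorithm~\ref{alg} plans in the estimated model and acts once the data agree with both its policy and its certificate. Minimizers, floors and certificates are chosen by a fixed measurable rule.

\begin{algorithm}[t]
\caption{\alg}\label{alg}
\DontPrintSemicolon
\KwIn{Privacy level $\eps$, reserve $\gamma\le\eps/4$, an \aud}
\For{$k=1,\dots,K$}{
\Repeat{the list is accepted}{
Read $\hat\theta$ and $\beta$, and form $\hat c$ as in \eqref{eq:chat}\;
Find $\pi^k\in\arg\min_{\pi\in\Pi_\eps}\E^\pi_{\hat\theta}\hat c$ and a frozen certificate $\lambda$ for $(\hat\theta,\hat c)$\;
Submit the tests of $(\pi^k,\hat c)$, of $(\pi^k,\lambda_H)$, and of $(\ba,\phi(\hat c-\lambda_H))$ for all $\ba\in\cA^H$\;
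}
Play $(\pi^k)^{(\gamma)}$ and give the trajectory to the \aud\;
}
\end{algorithm}

\begin{theorem}[Guarantee for \alg]\label{thm:general}
Suppose Assumption~\ref{ass} holds with $\delta\le T^{-2}$. Then \alg{} is $(\eps,\delta)$-DP, and on every MDP
\[
\cR_\eps=O\Bigl(1+\gamma H^2K+H\,\E\sum\nolimits_{k,h}\beta^k_{z_h^k}\Bigr),
\]
where $\beta^k$ denotes the widths in episode $k$ and $z_h^k$ the rows visited.
\end{theorem}

\textit{Proof sketch.} Since $\lambda$ is a $\hat\theta$-martingale, the tests of $(\pi,\lambda_H)$ are the same for every $\pi$. The accepted list therefore controls both terms on the right of \eqref{eq:weak} for the unknown optimal private policy. This gives optimism, up to the sampling error of the tests. The tests depend on the data, so Hoeffding's inequality does not apply to them; \citet{cz} stress the same obstacle for value functions. But the tests are also $(\gamma,\delta)$-private, and this bounds their total expected sampling error by $O(1+\gamma H^2K)$. \qed

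\begin{remark}[Computation]
The linear programs have size exponential in $H$. Already approximating $V^\eps$ in a known MDP is NP-hard, by a repeated form of the reduction of \citet{pt}. Given a CNF formula with $m$ clauses, run $3m$ rounds. In each, draw a uniform clause and let the actions spell out an assignment. Charge cost one at the end if some drawn clause was violated. If the formula is satisfiable, $V^\eps=0$. Otherwise every fixed action sequence avoids the cost with probability at most $e^{-3}$. Since $\pi\le\kappa q$, this gives $V^\eps\ge1-e^{-2}$.
\end{remark}

\section{Privacy and regret guarantees}\label{sec:aud}

We now construct an \aud{} in two versions. The \emph{approximate} version has $0<\delta\le T^{-2}$ and uses $\iota=\log(4SAT/\delta)$. The \emph{pure} version has $\delta=0$ and uses $\iota=\log(4SAT)$. Their parameters are listed below, where $C_1$ is a large absolute constant and $u$ is defined for each block.
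\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
&exponent $p$&noise level $E$&budget $\gamma'$ of one alarm\\ \hline
approximate&$1/2$&$C_1H^{3/2}\iota^3/\gamma$&$\gamma/(8\sqrt{Hu\iota})$\\
pure&$2/3$&$C_1H^2\iota^3/\gamma$&$\gamma/(4Hu)$\\ \hline
\end{tabular}
\end{center}

\subsection{Constructing the \aud}

\textbf{Counters.} We use the binary-tree mechanism of \citet{css}. Put $L_K=1+\lceil\log_2K\rceil$. At the end of every dyadic interval of episodes, publish the interval's visit counts and outcome counts for all rows, with independent Laplace noise of scale $8HL_K/\gamma$. A noisy count for any interval of past episodes is a sum of at most $2L_K$ of these values.

\textbf{Blocks.} For each row, cut the episodes into consecutive blocks of nominal sizes $m=8E,16E,32E,\dots$. A block closes when its noisy visit count reaches $m$. Then $I_z$ becomes that block and $m_z=m$. Until the first block closes, $I_z$ is empty, $m_z=\beta_z=1$ and $\hat\theta_z$ is uniform. For a closed block with noisy outcome counts $\widetilde N$, set
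\[
r=\min\{m/E,S\},\qquad u=\lceil r^{2-2p}\rceil,\qquad t=C_1Er\sqrt{\iota/u},\qquad\beta_z=\min\{1,5t/m\}.
\]
Let $\cC$ be the set of distributions $\vartheta$ on $\cO$ with $\|m\vartheta-\widetilde N\|_1\le4SE$. If this set is empty, let $\cC$ be the whole simplex. The estimate $\hat\theta_z$ is the current iterate of a fresh online linear learner on $\cC$, tuned for $u$ rounds (fact F3 in Appendix~\ref{app:aud}).

\textbf{Alarms.} Each closed block has $u$ instances of \textsc{AboveThreshold}, used one after another, each with budget $\gamma'$ and threshold $2t$. For a test $(z,v)$, the current instance receives the queries $\ip{N_z-n_z\hat\theta_z}{v'}$ for $v'=v$ and $v'=-v$. If it raises an alarm, the online learner receives the gain vector $v'$, the estimate is revised, and the list is rejected. A list is accepted if no alarm is raised. A block with no instances left raises no alarms.

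\begin{lemma}[Properties of the construction]\label{lem:aud}
Both versions satisfy Assumption~\ref{ass}, and
\[
\E\sum\nolimits_{k,h}\beta^k_{z_h^k}=\widetilde O\Bigl(SAHE\Bigl(1+\min\Bigl\{\frac K{SAE},S\Bigr\}^p\Bigr)\Bigr).
\]
\end{lemma}

\subsection{Choosing the reserve}

Recall that $\Phi=\min\{(SAH)^{1/3}K^{2/3},S^{3/4}\sqrt{AHK}\}$.

\begin{corollary}[Regret under standard DP]\label{cor:upper}
Let $\delta\in(0,1)$. With suitable choices of $\gamma$, \alg{} has each of the following guarantees on every MDP.
\begin{enumerate}
\item[(a)] If $\eps K\ge4\Phi$: $(\eps,\delta)$-DP and $\cR_\eps=\widetilde O(H^{5/2}\Phi)$.
\item[(b)] For all $K$: $(\eps,\delta)$-DP and $\cR_\eps=\widetilde O(H^{11/4}S^{3/4}\sqrt{AK}+S^{3/2}AH^{7/2}/\eps)$.
\item[(c)] For all $K$: $\eps$-DP and $\cR_\eps=\widetilde O(H^3S^{5/6}\sqrt{AK}+S^{5/3}AH^4/\eps)$.
\end{enumerate}
\end{corollary}

\begin{remark}[Cost of privacy]
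Ignore $H$ and logarithms. The reserve costs $\gamma K$, and learning with it costs $\min\{\sqrt{SAK/\gamma},S^{3/2}A/\gamma\}$ in the approximate version. Under JDP one can spend all of $\eps$ on learning. Here the two costs must be balanced. This produces $\Phi$ and explains why $\eps$ drops out.
\end{remark}

\section{A matching lower bound}\label{sec:lower}

An agent might try to do better by reserving budget only for some users, or only along some trajectories. The next theorem shows that no such strategy improves the dependence on $S$, $A$ or $K$.

\begin{theorem}[Lower bound under standard DP]\label{thm:lower}
There is an absolute constant $C$ with the following property. Suppose
\begin{equation}\label{eq:regime}
\begin{gathered}
A\ge2,\qquad K\ge3,\qquad S\ge C\log(AH),\qquad H\ge C\log(SA),\\
\eps K\ge C\Phi\log^{3/2}K,\qquad 0\le\delta\le K^{-3}.
\end{gathered}
\end{equation}
Then every $(\eps,\delta)$-DP agent has $\cR_\eps\ge H\Phi/C$ on some MDP with $S$ states, $A$ actions and horizon $H$.
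\end{theorem}

\textit{Proof sketch.} Half of the users first show a bit that the agent must guess. Guessing as well as possible uses their whole budget, so any information released about their later transitions is paid for in regret. The other users carry no information about the model. They force the agent's actions to spread over about $SAH$ rows and, for each row, over up to order $S$ Hadamard queries about the next state. The agent must supply the sign of each answer. A score identity bounds its success by the total information released, and hence by its regret. \qed

\begin{corollary}[Minimax regret]\label{cor:main}
If \eqref{eq:regime} holds and $\delta>0$, then
\[
\Omega(H\Phi)\ \le\ \inf_{(\eps,\delta)\text{-DP agents}}\ \sup_\theta\ \cR_\eps\ \le\ \widetilde O(H^{5/2}\Phi).
\]
\end{corollary}

\section{Conclusions}

Under standard DP, an agent can learn to act as well as the best private policy for the true MDP. We determined the minimax cost of doing so under $(\eps,\delta)$-DP, up to logarithms and a factor $H^{3/2}$. That cost is polynomially larger in $S$ than without privacy. Besides the dependence on $H$, two gaps remain. Under pure DP, our bounds place the exponent of $S$ in the $\sqrt K$ term between $3/4$ and $5/6$. For runs so short that $\eps K<\Phi$, Corollary~\ref{cor:upper}(b) applies, but we have no matching lower bound.

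\appendix
\begin{center}{\huge Appendix}\end{center}

\section{Proofs for Sections~\ref{sec:model} and~\ref{sec:alg}}

We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. We begin with the certificate, since the proof of Lemma~\ref{lem:bench} uses it.

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
First suppose that all entries of $\theta$ are positive. The set $\Pi_\eps$ is the intersection of the affine space given by the policy equations with the polyhedral cone
\[
\mathcal K=\{x:\ q(\ba)\le x(\tau)\le\kappa q(\ba)\text{ for all }\tau,\text{ for some }q\ge0\}.
\]
Let $v$ be the minimum of $\ip{P_\theta F}{\pi}$ on $\Pi_\eps$. Linear programming duality gives a vector $y$ with $\ip y\pi=v$ for every policy $\pi$, private or not, and $\ip{P_\theta F-y}{x}\ge0$ on $\mathcal K$.

Put $\lambda_H=y/P_\theta$. Then $\E^\pi_\theta\lambda_H=v$ for all policies. Compare two policies that reach $\tau_h$ with positive probability and differ only afterwards. This shows that $\lambda_h(\tau_h)=\E^\pi_\theta[\lambda_H\mid\tau_h]$ does not depend on $\pi$. So $\lambda$ is a $\theta$-martingale with $\lambda_0=v$. Now take $x\in\mathcal K$ supported on the trajectories with actions $\ba$, equal to $\kappa$ where $F<\lambda_H$ and to $1$ on the others. This gives $\E^\ba_\theta\phi(F-\lambda_H)\ge0$.

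To bound the range, we construct a martingale $\lambda'$ with $\lambda'_0=v$ and $\min\{\lambda_h,l'\}\le\lambda'_h\le l'$. Suppose $\lambda'_{h-1}$ has been constructed. For each $(\tau_{h-1},a_h)$, Jensen's inequality gives
\[
\ip{\theta_{z_h}}{\min\{\lambda_h,l'\}}\le\min\{\lambda_{h-1},l'\}\le\lambda'_{h-1}\le l'.
\]
Hence some convex combination of $\min\{\lambda_h,l'\}$ and $l'$ has mean $\lambda'_{h-1}$. Call it $\lambda'_h$. Since $F\le l'$, we have $(F-\lambda'_H)_+\le(F-\lambda_H)_+$. Both martingales have mean $v$, and $\phi(x)=\kappa x-(\kappa-1)x_+$. Thus $\lambda'$ also satisfies the required inequalities.

The symmetric construction gives a martingale $\lambda''$ with $\lambda''_0=v$ and $l\le\lambda''_h\le\max\{\lambda'_h,l\}\le l'$. It satisfies the inequalities because $(F-\lambda''_H)_-\le(F-\lambda'_H)_-$ and $\phi(x)=x-(\kappa-1)x_-$.

For general $\theta$, take positive models converging to $\theta$ and a convergent subsequence of their bounded certificates. All conditions pass to the limit, since $v$ is continuous in $\theta$.
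\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bench}]
Playing an optimal private policy independently in each episode proves the second claim. For the first, fix an episode and a certificate $\lambda$ for $(\theta,c)$ with values in $[0,H]$. Under any agent, $\lambda_H$ has mean $V^\eps$ in that episode.

Let $U$ be the episode's random user. For each $\ba$, let $X_\ba$ be the probability, given $U$, that the agent plays $\ba$. Let $D_\ba\in[-H,H]$ be the value of $c-\lambda_H$ on the trajectory of $U$ under $\ba$. The expected regret of the episode is $\sum_\ba\E[X_\ba D_\ba]$.

Let primes refer to an independent copy of $U$, and put $\delta_\ba=\E(X_\ba-\kappa X'_\ba)_+$. Privacy gives $\sum_\ba\delta_\ba\le\delta$. Fix $\ba$ and drop it from $X$ and $D$. The certificate gives $g:=\E D_+\ge\kappa\E D_-$. Using $X\le\kappa X'+(X-\kappa X')_+$ twice, we obtain
\[
g\,\E[XD_-]=\E[XD_-D'_+]\le g\,\E[XD_+]+H^2\delta_\ba,\qquad
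\E[XD_-]\le g\,\E X+H\delta_\ba.
\]
If $g>0$, it follows that
\[
-\E[XD]\le H\delta_\ba+\min\{H^2\delta_\ba/g,\ g\,\E X\}\le H\delta_\ba+H\sqrt{\delta_\ba\,\E X}.
\]
If $g=0$, the last bound follows from the second inequality alone. Sum over $\ba$, using Cauchy--Schwarz and $\sum_\ba\E X_\ba=1$. The episode's expected regret is at least $-H(\delta+\sqrt\delta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reserve}]
Since $1-1/\kappa\ge\eps/2$, we have $\rho\le1/2$, so $\pi^{(\gamma)}\ge\pi/2$. The policy $\pi^{(\gamma)}$ is at least $(1-\rho+\rho/\|q\|_1)q$, and exceeds this floor by a factor of at most
\[
1+\frac{(1-\rho)(\kappa-1)}{1-\rho+\rho/\|q\|_1}\le\kappa-\rho(\kappa-1)=\kappa(1-\gamma)\le e^{\eps-\gamma}.
\]
The trajectory laws of $\pi$ and $q/\|q\|_1$ both dominate the measure $q(\ba)P_\theta(\tau)$, whose mass is at least $1/\kappa$. Their values thus differ by at most $H(1-1/\kappa)$. Multiplying by $\rho$ gives $\gamma H$.
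\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\textbf{Privacy.} Take two user sequences that differ in user $k$. Condition on everything before episode $k$, which has the same law under both. Let $\pi$ be the $(\eps-\gamma)$-private policy played, and let $\tau_\ba,\tau'_\ba$ be the two users' trajectories under $\ba$. For an event $G$ of action sequences, let $Q(G\mid\tau)$ be its probability given $\tau^k=\tau$. Assumption~\ref{ass}(i) gives
\[
\sum_\ba\pi(\tau_\ba)Q(G\mid\tau_\ba)\le\sum_\ba\pi(\tau_\ba)\bigl(e^\gamma Q(G\mid\tau'_\ba)+\delta\bigr)\le e^\eps\sum_\ba\pi(\tau'_\ba)Q(G\mid\tau'_\ba)+\delta.
\]

\textbf{Regret of one episode.} Work on the event of Assumption~\ref{ass}(ii), with the quantities accepted in episode $k$. Put $W_z=N_z-n_z\theta_z$. For each accepted test $(z,v)$, the identity
\[
m_z(\theta_z-\hat\theta_z)+W_z=(N_z-n_z\hat\theta_z)+(m_z-n_z)(\theta_z-\hat\theta_z)
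\]
gives $|\ip{\theta_z-\hat\theta_z+W_z/m_z}{v}|\le\beta_z$. The assumption also gives $n_z\le2m_z$. For any pair $(\pi,F)$, telescoping gives
\[
\E^\pi_\theta F-\E^\pi_{\hat\theta}F=\E^\pi_\theta\sum\nolimits_h\ip{\theta_{z_h}-\hat\theta_{z_h}}{F_h(\tau_{h-1},a_h,\cdot)}.
\]
For $F\in\{\hat c,\lambda_H,\phi(\hat c-\lambda_H)\}$, the vector $F_h(\tau_{h-1},a_h,\cdot)$ is constant if step $h$ is not live. Those steps contribute zero. Define
\[
\cE(\pi,F)=-\E^\pi_\theta\sum\nolimits_{h\text{ live}}\ip{W_{z_h}}{F_h(\tau_{h-1},a_h,\cdot)}/m_{z_h}.
\]
The entries of $W_z$ and of $\theta_z-\hat\theta_z$ sum to zero. So whenever the tests of such a pair $(\pi,F)$ have been accepted,
\begin{equation}\label{eq:sim}
\bigl|\E^\pi_\theta F-\E^\pi_{\hat\theta}F-\cE(\pi,F)\bigr|\le(l'-l)\,\E^\pi_\theta B.
\end{equation}

Let $\pi^\eps$ attain $V^\eps$, with floor $q$. The tests of $(\pi^\eps,\lambda_H)$ equal those of $(\pi^k,\lambda_H)$, so they have been accepted. Also, $\sum_\ba q(\ba)\E^\ba_\theta B\le\E^{\pi^\eps}_\theta B$. Combining \eqref{eq:weak}, \eqref{eq:sim} and the certificate inequalities, we get
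\begin{align*}
\E^{\pi^\eps}_\theta\hat c&\ge\lambda_0+\cE(\pi^\eps,\lambda_H)+\sum\nolimits_\ba q(\ba)\cE(\ba,\phi(\hat c-\lambda_H))-10H\,\E^{\pi^\eps}_\theta B,\\
\E^{\pi^k}_\theta\hat c&\le\lambda_0+\cE(\pi^k,\hat c)+2H\,\E^{\pi^k}_\theta B.
\end{align*}
In both cases of \eqref{eq:chat}, we have $10HB\le c-\hat c\le20H\sum_h\beta_{z_h}$. Therefore
\begin{equation}\label{eq:episode}
V^{\pi^k}-V^\eps\le22H\,\E^{\pi^k}_\theta\sum\nolimits_h\beta^k_{z_h}+\Xi^k,
\end{equation}
where $\Xi^k=\cE(\pi^k,\hat c)-\cE(\pi^\eps,\lambda_H)-\sum_\ba q(\ba)\cE(\ba,\phi(\hat c-\lambda_H))$.

\textbf{Sampling error.} The variable $\Xi^k$ is defined on every run, and we now take unrestricted expectations. Let $\cB$ be the whole sequence of publications. We can write
\[
\Xi^k=\sum\nolimits_{(z,v)}\omega^k(z,v)\ip{W^k_z}{v}/m^k_z,\qquad\sum\nolimits_{(z,v)}|\omega^k(z,v)|\le12H^2,
\]
with the sum over the accepted list. For fixed $\theta$, the list, the weights, $I_z^k$ and $m_z^k$ are functions of $\cB$. Let $w_z(\tau)$ be $\mathbf 1_o-\theta_z$ if $\tau$ visits $z$ with outcome $o$, and zero if it does not visit $z$. Then $\sum_k\Xi^k=\sum_jf_j(\cB,\tau^j)$, where
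\[
f_j(\cB,\tau)=\sum\nolimits_k\sum\nolimits_{(z,v):\,j\in I_z^k}\omega^k(z,v)\ip{w_z(\tau)}{v}/m_z^k.
\]
We have $|f_j|\le M:=12H^2K$. For every fixed first argument, $f_j$ has mean zero under the trajectory law of any policy.

Condition on everything before episode $j$. Let $\bar\E$ be expectation when $\tau^j$ is replaced, in the second argument only, by an independent copy. By Assumption~\ref{ass}(i), the law of $\cB$ given any value of $\tau^j$ is $(\gamma,\delta)$-close to its average over $\tau^j$. Hence
\[
\E(f_j)_+\le e^\gamma\bar\E(f_j)_++M\delta=e^\gamma\bar\E(f_j)_-+M\delta\le e^{2\gamma}\E(f_j)_-+3M\delta.
\]
Since $\gamma\le1/4$, this gives $\E f_j\le3\gamma\E|f_j|+3M\delta$. On the event of Assumption~\ref{ass}(ii), the bound $n_z\le2m_z$ gives $\sum_j|f_j|\le24H^2K$. Off that event the sum is at most $12T^2$. Therefore $\E\sum_k\Xi^k=O(1+\gamma H^2K)$.

\textbf{Conclusion.} Sum \eqref{eq:episode} over $k$ and take expectations. Off the event, the summed inequality fails by at most $T+12T^2$, which contributes $O(1)$. By Lemma~\ref{lem:reserve}, playing $(\pi^k)^{(\gamma)}$ adds at most $\gamma H$ per episode. By the same lemma, the expected sum of widths under $\pi^k$ is at most twice that under the policy played.
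\end{proof}

\section{Proofs for Section~\ref{sec:aud}}\label{app:aud}

We use three known facts.
\begin{enumerate}
\item[F1.] \textsc{AboveThreshold} adds Laplace noise of scale $2/\gamma'$ to its threshold and of scale $4/\gamma'$ to each query. It raises an alarm and halts at the first noisy query above the noisy threshold. For adaptively chosen queries of sensitivity one it is $\gamma'$-DP \citep[Theorem 3.23]{dr}.
\item[F2.] Suppose an analyst interleaves queries to independent interactive mechanisms, the $i$th of which is $\gamma_i$-DP. Its view is $(\sum_i\gamma_i)$-DP. With $\Sigma=\sum_i\gamma_i^2$, it is also $(\Sigma/2+\sqrt{2\Sigma\log(1/\delta)},\delta)$-DP. These composition bounds \citep{kovcomp} hold for interleaved queries by \citet[Corollary 1.11]{vw}.
\item[F3.] Let $\cC\subset\mathbb R^n$, $n\ge2$, be closed and convex with $\ell_1$-diameter $\rho$. There is a deterministic online learner whose iterates $\vartheta_i\in\cC$ satisfy $\sum_{i\le u}\ip{\vartheta-\vartheta_i}{v_i}\le C_0\rho\sqrt{u\log(2n)}$ for all $\vartheta\in\cC$ and all gains with $\|v_i\|_\infty\le1$. Here $C_0$ is absolute. One can use follow-the-regularized-leader with a multiple of $\|\cdot-\vartheta_1\|^2_{1+1/\log(2n)}$ as regularizer \citep[Chapter 2]{shalev}.
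\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:aud}]
\textbf{Privacy.} Condition on the past, and fix two values of $\tau^k$. Each dyadic count containing episode $k$ is the other episodes' contribution plus a term made of episode $k$'s contribution and the noise. Together these terms have $\ell_1$-sensitivity at most $4HL_K$, so they are $\gamma/2$-DP. Give them in advance to an analyst who knows the past and all other users.

The two trajectories visit at most $2H$ rows. In each such row, only the currently open block contains episode $k$. Its parameters $u,\gamma'$ are already determined, and none of its instances has started. The analyst can simulate all later publications and actions by querying the instances of these blocks.

Episode $k$ contributes either $0$ or $v'(o)-\ip{\hat\theta_z}{v'}$ to a query. These values lie in an interval of length one, so F1 applies. In the pure version, the budgets of these instances sum to at most $\gamma/2$. In the approximate version, their squares sum to at most $\gamma^2/(32\iota)$, and F2 gives $(\gamma/2,\delta)$. Composing with the counters proves Assumption~\ref{ass}(i).

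\textbf{Noise.} There are at most $SAHK$ closed blocks, each with $u\le S$. So at most $K+S^2AHK$ lists are submitted, and the instances use $e^{O(H\iota)}$ noise variables. The counters use $e^{O(\iota)}$. By Laplace tails and a union bound, the following hold with probability at least $1-T^{-2}$.

Every interval count has error $O(H\iota^3/\gamma)$, which is at most $E$ for large $C_1$. Every threshold comparison has error $O(H\iota/\gamma')$. This is at most $E\sqrt u$ in the approximate version and at most $Eu$ in the pure version. As $u\le2r^{2-2p}$, both bounds are at most $t$. In particular, $1\le E\le t$. We work on this event.

\textbf{Accuracy.} An open block has at most $m+2E$ visits, and a closed block has $|n_z-m|\le2E$. For a closed block put $\bar\theta=N_z/n_z$. Then $\|m\bar\theta-\widetilde N\|_1\le2E+2SE$, so $\bar\theta\in\cC$. The diameter of $\cC$ is at most $\min\{2,8SE/m\}\le8Er/m$.

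An alarm implies $\ip{\bar\theta-\hat\theta_z}{v'}\ge t/n_z\ge t/(2m)$. If a block raised $u$ alarms, F3 would give
\[
\frac{ut}{2m}\le\frac{8C_0Er}{m}\sqrt{u\iota}.
\]
This is false for $C_1>16C_0$. So no block runs out of instances, and every accepted test has $|\ip{N_z-n_z\hat\theta_z}{v}|\le3t$. Since $3t+2E\le5t=\beta_zm_z$ whenever $\beta_z<1$, Assumption~\ref{ass}(ii) follows.

\textbf{Widths.} Let $\bar n_z$ be the total number of visits to $z$. At most $10E$ of them occur before the first block closes. While a closed block of nominal size $m$ is in use, the row is visited at most $2m+2E\le3m$ times. These visits contribute at most $15t\le15C_1\sqrt\iota\,Er^p$ to the sum of widths. There are $O(\iota)$ closed blocks, each with $m\le2\bar n_z$. So row $z$ contributes
\[
\widetilde O\bigl(E(1+\min\{\bar n_z/E,S\}^p)\bigr).
\]
This expression is concave in $\bar n_z$, and the average of $\bar n_z$ over the $SAH$ rows is $K/(SA)$. Jensen's inequality gives the stated bound. The failure event adds at most $T\cdot T^{-2}$ in expectation.
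\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Decrease $\delta$ to $T^{-2}$ if necessary. For the approximate version, Theorem~\ref{thm:general} and Lemma~\ref{lem:aud} give
\[
\cR_\eps=\widetilde O\Bigl(H^2\bigl[\gamma K+SAE+\min\{\sqrt{SAKE},\ S^{3/2}AE\}\bigr]\Bigr),\qquad E=\widetilde O(H^{3/2}/\gamma).
\]
For (a), take $\gamma=\Phi/K$. The hypothesis implies $K\ge SAH$, so $\Phi^2\ge SAHK$ and $SAE=\widetilde O(\sqrt H\Phi)$. If $\Phi^3=SAHK^2$, then $\sqrt{SAKE}=\widetilde O(H^{1/4}\Phi)$. Otherwise $\Phi^2=S^{3/2}AHK$, and $S^{3/2}AE=\widetilde O(\sqrt H\Phi)$.

For (b), take $\gamma=\min\{\eps/4,(SH)^{3/4}\sqrt{A/K}\}$. For (c), the pure version gives $\cR_\eps=\widetilde O(\gamma H^2K+S^{5/3}AH^4/\gamma)$. Take $\gamma=\min\{\eps/4,HS^{5/6}\sqrt{A/K}\}$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

Corollary~\ref{cor:main} combines Theorem~\ref{thm:lower} with Corollary~\ref{cor:upper}(a), so it remains to prove the theorem. The notation introduced below is local to this appendix.

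Put $\ell=\log K$. We have $C\ell^{3/2}\le K/\Phi\le\max\{(K/SAH)^{1/3},(K/SAH)^{1/2}\}$. Hence
\begin{equation}\label{eq:large}
K\ge C^2\ell^3SAH,\qquad\Phi\ge SAH,\qquad KS^2\delta\le1.
\end{equation}
Let $S_0,A_0,H_0$ be the largest powers of two not exceeding $S/16,A,H/8$, respectively. Let $S_1$ be the largest power of two not exceeding $\min\{S_0,(K/SAH)^{2/3}\}$. For a small absolute constant $c_0\le1/2$, set
\[
M=S_0A_0H_0,\qquad d=MS_1,\qquad\Delta=c_0\Phi/K,\qquad\alpha=\Delta\sqrt{S_1}\le c_0.
\]

\subsection{The hard instances}

Fix a surjection from $\cA$ onto $\{0,1\}^{\log_2A_0}$. The image of an action is its \emph{label}, and the first coordinate of the label is its \emph{bit}. We identify integers with bit strings. An episode has five stages.
\begin{enumerate}
\item In step 1 the user's type is drawn. The bit of the second action is the \emph{guess}.
\item The bits of the next $\log_2M$ actions announce $s\in[S_0]$ and $\tilde w\in[H_0]\times[A_0]$.
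\item A window of $H_0+1$ steps follows. Let $h\le H_0$ be its first position with bit 1, or $h=H_0$ if there is none. The action at position $h+1$ is the \emph{probe}. Let $w\in[H_0]\times[A_0]$ consist of $h$ and the probe's label.
\item The bits of the next $\log_2S_1$ actions form $j$. One more bit gives a sign $b\in\{\pm1\}$.
\item For the remaining $H_1\ge H/2$ steps the state stays fixed, and each step has a Bernoulli cost. We call its mean the \emph{charge}. All earlier costs are zero.
\end{enumerate}
The episode's \emph{index} is $i=(s,w,j)\in[d]$. It is a function of the actions. The $L=\log_2d$ steps that produce $(s,\tilde w,j)$ are called \emph{paced}.

The instance has a parameter $\xi\in[-1,1]^d$. A user is a subject with probability $1/2$. Otherwise she has one of $J=L+\log_2(H_0A_0)\le2L$ equally likely types.
\begin{itemize}
\item A \emph{subject} shows a fair bit in her state at step 2. At the probe she draws $y=(x,\sigma)\in\{0,1\}^{\log_2S_1}\times\{\pm1\}$ with probability
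\[
\nu(y)=(1+\alpha\sigma\xi_{s,w,x})/(2S_1).
\]
Her charge is $\frac12\mathbf 1\{\text{the guess differs from her bit}\}+\frac1{64}\bigl(1-b\sigma(-1)^{x\cdot j}\bigr)$.
\item \emph{Pacer} $t\le L$ shows a fair bit on reaching the $t$th paced step. Her charge is one if that step's action has the other bit, and zero otherwise.
\item \emph{Checker} $t\le\log_2(H_0A_0)$ has charge one if $w$ and $\tilde w$ differ in their $t$th bit, and zero otherwise.
\end{itemize}
This is an MDP with at most $S$ states per step. Before the probe, a subject stores whether the guess was right, $s$, and whether the probe is next. After it, she stores whether the guess was right, $x$, and a running sign. That takes at most $4S_0+4S_1\le S/2$ states. Each other type needs $O(1)$ states. The conditions on $S$ and $H$ in \eqref{eq:regime} leave room for these states and for stages 1--4.

Draw $\xi$ uniformly from $[-1,1]^d$. The mean of $\sigma(-1)^{x\cdot j}$ under $\nu$ is
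\[
\mu_{s,w,j}=\frac\alpha{S_1}\sum\nolimits_x\xi_{s,w,x}(-1)^{x\cdot j}.
\]
Thus $\mu$ is $\Delta$ times an orthogonal transform of $\xi$. We have $\E\mu_i^2=\Delta^2/3$ and $\E\mu_i^4\le3(\E\mu_i^2)^2$, so H\"older's inequality gives $\E|\mu_i|\ge\Delta/3$.

\textbf{A comparison policy.} Draw the guess and the paced bits uniformly, with one exception: at the first of these steps where the state shows a bit, copy it with probability $\kappa/(1+\kappa)$. Choose the other actions as fixed functions of earlier actions, so that $w=\tilde w$ and $b=\operatorname{sign}\mu_i$. For each action sequence used, all values $\pi(\tau)$ lie between $2^{-L}/(1+\kappa)$ and $2^{-L}\kappa/(1+\kappa)$. So this policy is $\eps$-private.

Fix an $(\eps,\delta)$-DP agent. Given $\xi$, let $e_k$ be the probability of a wrong guess when user $k$ is a subject, minus $1/(1+\kappa)$. Define $e_{k,t}$ likewise for the bit of pacer $t$. Let $f_{k,t}$ be the probability that user $k$ is charged when she is checker $t$. Put
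\[
X=\E\sum\nolimits_ke_k,\qquad Y=\E\sum\nolimits_k\Bigl(\sum\nolimits_te_{k,t}+\sum\nolimits_tf_{k,t}\Bigr).
\]
Let $\bar\cR$ be the average of $\cR_\eps$ over $\xi$. Comparing with the policy above gives
\begin{equation}\label{eq:decomp}
\frac{\bar\cR}{H_1}\ge\frac X4+\frac Y{2J}+\frac1{64}\Bigl(\frac{K\Delta}6-\E\sum_{k\text{ a subject}}b^k\sigma^k(-1)^{x^k\cdot j^k}\Bigr).
\end{equation}

A \emph{basic user} has a fixed type and a fixed bit, if she shows one. If she is a subject, she also has a fixed answer $y$, which she gives at any probe. There are at most $4S_1+2J\le S$ basic users. Their final costs remain random, which is harmless since closeness is preserved by mixtures.

\subsection{Information costs regret}

Let $Z$ consist of all actions and all user types. For a subject $k$, let $\nu_k$ be the law $\nu$ at $(s^k,w^k)$, and put
\[
\Lambda_k=\bigl\|\mathbb P(y^k=\cdot\mid\xi,Z)-\nu_k\bigr\|_1.
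\]
For other users put $\Lambda_k=0$. Write $\Lambda=\E\sum_k\Lambda_k$.

\begin{lemma}\label{lem:sat}
$X\ge\Lambda/8-1$.
\end{lemma}
\begin{proof}
Fix $\xi$ and $k$, and condition on user $k$ being a subject. For a value of $Z$, let $Q_1(Z,y)$ be its probability when user $k$ is the basic subject with answer $y$ whose bit equals the guess recorded in $Z$. Define $Q_0(Z,y)$ with the opposite bit. The other users are drawn from the MDP.

The probability of an interaction is the product of the agent's and the users' conditional probabilities. So the joint probability of $Z$, of $y^k=y$ and of a right guess is $\frac12\nu_k(y)Q_1(Z,y)$. The same holds with $Q_0$ for a wrong guess. Here $\nu_k$ is determined by $\xi$ and $Z$. With $g(Z,y,y')=\kappa Q_0(Z,y)-Q_1(Z,y')$, it follows that
\[
\sum\nolimits_Z\E_{y,y'\sim\nu_k}\,g(Z,y,y')=2(1+\kappa)e_k.
\]
For fixed $y,y'$, apply privacy once for each value of the guess. This gives $\sum_Zg(Z,y,y')_-\le2\delta$. Also, $\nu_k$ is at most $3/2$ times the uniform law. Hence $G(Z):=\E_{y,y'\sim\nu_k}|g|$ satisfies
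\[
\sum\nolimits_ZG(Z)\le2(1+\kappa)e_k+9\delta.
\]
By Jensen's inequality, each of $Q_0(Z,\cdot)$ and $Q_1(Z,\cdot)$ is within $G(Z)$ of a constant in $L_1(\nu_k)$. Their average $Q(Z,\cdot)$ is therefore within $2G(Z)$ of its mean $\bar Q(Z)$. This mean is the probability of $Z$, and the posterior law of $y^k$ is $\nu_kQ(Z,\cdot)/\bar Q(Z)$. Thus $\bar Q(Z)\Lambda_k\le2G(Z)$.

Sum over $Z$ and multiply by the probability $1/2$ of being a subject. We get $\E[\Lambda_k\mid\xi]\le2(1+\kappa)e_k+9\delta$. The claim follows from $4\le2(1+\kappa)\le8$ and $9K\delta\le1$.
\end{proof}

\begin{lemma}\label{lem:score}
The posterior mean $\hat\mu=\E[\mu\mid Z]$ satisfies $\frac1d\sum_i\E|\hat\mu_i|\le\Delta\sqrt{\alpha\Lambda/d}$.
\end{lemma}
\begin{proof}
The probability $P_\xi(Z)$ is a polynomial in $\xi$, and whether it is positive does not depend on $\xi$. The parameter enters the interaction only through the factors $\nu_k(y^k)$. Hence
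\[
\frac{\partial\log P_\xi(Z)}{\partial\xi_{s,w,x}}=\sum_{\substack{k\text{ a subject}\\(s^k,w^k)=(s,w)}}\ \sum_{\sigma}\frac{\alpha\sigma}{1+\alpha\sigma\xi_{s,w,x}}\,\mathbb P\bigl(y^k=(x,\sigma)\mid\xi,Z\bigr).
\]
The inner sum vanishes if the posterior is replaced by $\nu_k$. Its coefficients are at most $2\alpha$ in absolute value. So $\|\nabla\log P_\xi(Z)\|_1\le2\alpha\sum_k\Lambda_k$. Integration by parts gives
\[
\int_{-1}^1\xi_iP_\xi(Z)\,d\xi_i=\int_{-1}^1\frac{1-\xi_i^2}2\,\partial_iP_\xi(Z)\,d\xi_i.
\]
Integrate over the other coordinates, take absolute values, and sum over $Z$ and $i$. With $\hat\xi=\E[\xi\mid Z]\in[-1,1]^d$, this yields
\[
\E\|\hat\xi\|_2^2\le\E\|\hat\xi\|_1\le\tfrac12\E\|\nabla\log P_\xi(Z)\|_1\le\alpha\Lambda.
\]
Since $\|\hat\mu\|_2=\Delta\|\hat\xi\|_2$, Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{The indices must be spread out}

Let $n_i$ be the number of episodes with index $i$, and let $W^k$ denote all actions before episode $k$. Put
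\[
D=\E\sum\nolimits_{k,i}\bigl(\mathbb P(i^k=i\mid\xi,W^k)-3/d\bigr)_+.
\]

\begin{lemma}\label{lem:pace}
$\E\sum_i(n_i-3K/d)_+\le D+\sqrt{dK}$ and $Y\ge\eps D/24-L$.
\end{lemma}
\begin{proof}
Each $n_i-\sum_k\mathbb P(i^k=i\mid\xi,W^k)$ is a sum of martingale differences. The variances of these $d$ sums total at most $K$. Cauchy--Schwarz gives the first claim.

For the second, fix $\xi$ and $k$, and write $W=W^k$. Let $p_u(W,\ba)$ be the joint law of $W$ and the actions of episode $k$ when user $k$ is the basic user $u$. Put $q=\min_up_u$ and $r=(\max_up_u-\kappa q)_+$. Privacy for each pair of basic users gives $\|r\|_1\le S^2\delta$. We have
\[
q\le p_u\le\kappa q+r.
\]
At each point, the true joint law $P$ is a convex combination of the $p_u$, so it obeys the same bounds. The bounds also hold for marginals, which we denote by the same letters.

Consider pacer $t$, and let $p_0,p_1$ correspond to her two bits. Let $\omega$ consist of $W$ and the first $t-1$ paced bits, and let $a\in\{0,1\}$ be the $t$th paced bit. Write
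\[
p_{1-a}(\omega a)=q(\omega a)+g_1(\omega a),\qquad p_a(\omega a)=\kappa q(\omega a)-g_2(\omega a).
\]
Then $g_1\ge0$ and $g_2\ge-r$, so $|g_1|+|g_2|\le\kappa g_1+g_2+2r$. Moreover,
\[
\sum\nolimits_{\omega,a}(\kappa g_1+g_2)(\omega a)=\sum\nolimits_{\omega,a}(\kappa p_{1-a}-p_a)(\omega a)=2(1+\kappa)e_{k,t}.
\]
The pacer's bit is not shown earlier, so $p_0(\omega0)+p_0(\omega1)=p_1(\omega0)+p_1(\omega1)$. Substituting gives
\[
(\kappa-1)\,|q(\omega0)-q(\omega1)|\le\sum\nolimits_a(|g_1|+|g_2|)(\omega a).
\]
With $\Gamma_t=\sum_\omega|q(\omega0)-q(\omega1)|$, we conclude that
\begin{equation}\label{eq:pacer}
e_{k,t}\ge\eps\Gamma_t/8-S^2\delta/2.
\end{equation}

Replace the paced bits by fair bits, one at a time from last to first. This shows that the marginal of $q$ on $(W,s,\tilde w,j)$ is within $\sum_t\Gamma_t$ of $q(W)/d$ in $\ell_1$. Since $q$ is below the law of each checker, the event $w\ne\tilde w$ has $q$-mass at most $\sum_tf_{k,t}$. Using $q(W)\le P(W)$ and $P\le3q+r$, we get
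\[
\sum\nolimits_{W,i}\bigl(P(W,i)-3P(W)/d\bigr)_+\le3\sum\nolimits_t\Gamma_t+3\sum\nolimits_tf_{k,t}+S^2\delta.
\]
By \eqref{eq:pacer}, $\sum_te_{k,t}+\sum_tf_{k,t}$ is at least $\eps/24$ times the left side, minus $LS^2\delta$. Sum over $k$, average over $\xi$, and use \eqref{eq:large}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $(\xi,Z)$, the mean of $b^k\sigma^k(-1)^{x^k\cdot j^k}$ for a subject is at most $b^k\mu_{i^k}+\Lambda_k$. The types, signs and indices are functions of $Z$. So the last expectation in \eqref{eq:decomp} is at most $\Lambda+\E\sum_in_i|\hat\mu_i|$.

Put $\bar\Delta=3\Delta\sqrt\ell$. Then
\[
\sum_in_i|\hat\mu_i|\le\frac{3K}d\sum_i|\hat\mu_i|+\bar\Delta\sum_i(n_i-3K/d)_++K\bigl(\|\hat\mu\|_\infty-\bar\Delta\bigr)_+.
\]
Hoeffding's inequality gives $\mathbb P(|\mu_i|>\bar\Delta)\le2K^{-9/2}$. Also, $d\le K$ and $|\mu_i|\le1/2$. By Jensen's inequality, the last term has mean at most one. Lemmas~\ref{lem:score} and~\ref{lem:pace} now give
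\[
\E\sum_in_i|\hat\mu_i|\le3K\Delta\sqrt{\alpha\Lambda/d}+\bar\Delta(D+\sqrt{dK})+1.
\]
Since $\alpha/d=\Delta/(M\sqrt{S_1})$, the first term is at most $\Lambda+9K^2\Delta^3/(4M\sqrt{S_1})$. Insert these bounds, with the lower bounds on $X$ and $Y$, into \eqref{eq:decomp}. The terms in $\Lambda$ cancel, leaving
\[
\frac{64\bar\cR}{H_1}\ge K\Delta\Bigl(\frac16-\frac{9K\Delta^2}{4M\sqrt{S_1}}-3\sqrt{\frac{d\ell}K}\Bigr)+D\Bigl(\frac\eps J-\bar\Delta\Bigr)-49.
\]

It remains to choose the constants. We have
\[
\Phi^2/K=SAH\min\{(K/SAH)^{2/3},S\}^{1/2}=O(M\sqrt{S_1}).
\]
So a small absolute $c_0$ makes $9K\Delta^2/(4M\sqrt{S_1})\le1/24$. By \eqref{eq:large}, $d\ell/K\le\ell(SAH/K)^{1/3}\le C^{-2/3}$, so $3\sqrt{d\ell/K}\le1/24$ for large $C$. Since $J\le2\log_2K\le3\ell$, condition \eqref{eq:regime} gives $J\bar\Delta\le9\eps/C\le\eps$. The term in $D$ is therefore nonnegative, and
\[
64\bar\cR/H_1\ge c_0\Phi/12-49\ge c_0\Phi/24.
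\]
The last step holds for large $C$ because $\Phi\ge SAH$. As $H_1\ge H/2$, some $\xi$ has $\cR_\eps\ge c_0H\Phi/3072\ge H\Phi/C$.
\end{proof}

\end{document}
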